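# Consistency of the Nonnegative Garrote for Additive Nonlinear Systems: A Proof by Two Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mu, Zheng, and Bai showed that the nonnegative garrote converts consistent estimates of the components of an additive nonlinear system into a consistent selection of variables. This paper gives a short proof of their theorem, including its error rate. The hypotheses are persistent excitation, a normalized penalty that vanishes more slowly than the initial error, and noise of bounded mean square that is asymptotically uncorrelated with the nonzero components. Their rate also requires this correlation to be at most of the order of the normalized penalty. The original proof uses these noise conditions without listing them, and the last one is shown to be necessary. The new proof compares the minimizer with two points. The origin rules out every irrelevant variable, and the indicator of the true set then gives both the retention of the relevant variables and the rate. No multipliers, projections, or matrix inversion formulas are needed.**

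***Index Terms*—Additive nonlinear systems, nonnegative garrote, safe screening, set convergence, variable selection.**

## I. Introduction

An additive model describes the output of a nonlinear system as a sum of unknown univariate functions. When little is known about the system, many candidate variables are included, and one must decide from data which of the functions vanish. The nonnegative garrote of Breiman [2] does so by multiplying each preliminary estimate by a nonnegative coefficient and penalizing the sum of the coefficients.

For linear regression, selection consistency of the garrote was established by Zou [3] and by Yuan and Lin [4]. Yuan [5] extended the method and its theory to nonparametric components, and a spline version was studied in [6]. Mu, Zheng, and Bai [1] applied it to static and dynamic additive systems. Their main selection result, [1, Theorem 1], is the subject of this paper. It accepts any initial estimate with a given rate of convergence. The results of [1] on backfitting and ergodicity concern the construction of such an estimate, and they are neither used nor reproved here.

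The usual proofs solve the optimality equations. In [1], the indices are split into four classes, two partitioned Gram matrices are inverted by Schur complements, and an inverse Gram matrix is expanded to obtain the rate. To our knowledge, this scheme goes back to [4], [5]. For linear models with Gaussian noise, Zhang, Jeng, and Liu [7] instead check primal and dual feasibility of an explicit candidate, in the manner of [8]. This again involves an inverse Gram matrix and a projection. Matsui *et al.* [9] treat a related kernel garrote by M-estimation. They need bounded coefficients and uniform convergence of the loss and its derivatives, and their selection theorem gives no rate.

The proof given here begins with the observation that irrelevant variables can be excluded before anything is known about the quality of the fit. The optimal residual is never longer than the output vector, so a short column cannot have a positive coefficient. Once these columns are gone, one quadratic inequality finishes the proof.

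Both devices are known. The first is a crude form of the safe screening test of El Ghaoui, Viallon, and Rabbani [10], and a related one-sided selection result for additive models with bounded outputs appears in [11]. The second is the basic inequality of lasso theory [12, Ch. 6]. Our contribution is to show that, used in this order, they prove the whole theorem under noise conditions weaker than those used in its original proof. Both are derived below, and the proof relies on no cited result.

Section II sets up the problem. Section III states the theorem and shows that its condition for the rate is exact. Section IV verifies the noise conditions for systems driven by martingale differences. Section V gives two examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* For $a,b\in\mathbb R^n$, put $\langle a,b\rangle_n=a^Tb/n$ and $\|a\|_n=\langle a,a\rangle_n^{1/2}$. The vector of $n$ ones is $\mathbf 1_n$, and matrices carry the spectral norm. For positive, possibly random $V_n$, we write $M_n=O_P(V_n)$ if $\lim_{L\to\infty}\limsup_nP(|M_n|>LV_n)=0$, and $M_n=o_P(V_n)$ if $M_n/V_n\to0$ in probability. A maximum over the empty set is zero.

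## II. Problem Formulation

Let $d$ be fixed, and let the data satisfy

$$y_k=f_0+\sum_{j=1}^d f_j(x_{kj})+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$

where $f_0$ is a constant. Besides static models, (1) covers the additive nonlinear autoregressive system with exogenous input $u_k$ (ANARX), in which

$$(x_{k1},\dots,x_{kd})=(y_{k-1},\dots,y_{k-s},u_{k-1},\dots,u_{k-t}).\tag{2}$$

Let $\mathcal I=\{j\ge1:f_j(\cdot)\not\equiv0\}$, let $\mathcal I^c$ be its complement in $\{1,\dots,d\}$, and put $m=|\mathcal I|$. Collect the values $y_k$, $f_j(x_{kj})$, and $\varepsilon_k$ in vectors $Y$, $f_j$, and $\varepsilon$. Then

$$Y=\sum_{j\in\mathcal I}f_j+w,\qquad w=f_0\mathbf 1_n+\varepsilon.\tag{3}$$

Let $\widehat f_1,\dots,\widehat f_d\in\mathbb R^n$ be initial estimates, which may depend on the data in any way. Given a tuning parameter $\lambda_n>0$, put $\mu_n=\lambda_n/n$. The garrote criterion of [1], divided by $n$, is

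$$Q(c)=\frac12\Big\|Y-\sum_{j=1}^dc_j\widehat f_j\Big\|_n^2+\mu_n\sum_{j=1}^dc_j,\qquad c\in[0,\infty)^d.\tag{4}$$

It is continuous and coercive, so it has a minimizer. We let $\widehat c$ be any measurable choice of minimizer and set $\widehat f_j^{\rm NG}=\widehat c_j\widehat f_j$. The initial error, the noise correlation, and the final error are

$$\Delta_n=\max_{1\le j\le d}\|\widehat f_j-f_j\|_n,\qquad
\zeta_n=\max_{j\in\mathcal I}|\langle f_j,w\rangle_n|,\qquad
R_n=\max_{j\in\mathcal I}\|\widehat f_j^{\rm NG}-f_j\|_n.$$

## III. Variable Selection for an Additive Nonlinear Model

### A. Set Convergence and Error Rate

Write $f_{\mathcal I}$ for the matrix with columns $f_j$, $j\in\mathcal I$.

*Assumption 1:* $\|(f_{\mathcal I}^Tf_{\mathcal I}/n)^{-1}\|=O_P(1)$, and $\|f_j\|_n=O_P(1)$ for $j\in\mathcal I$. The first norm is taken to be infinite if the matrix is singular.

*Assumption 2:* $\Delta_n=O_P(\delta_n)$, where $\delta_n=o(\mu_n)$ and $\mu_n\to0$.

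*Assumption 3:* $\|w\|_n=O_P(1)$ and $\zeta_n=o_P(1)$.

Assumptions 1 and 2 are the stated hypotheses of [1, Theorem 1], with the bounds in Assumption 1 required only in probability. That statement lists no condition on the noise. Its proof, however, uses

$$\|Y\|_n=O_P(1),\qquad f_{\mathcal I}^TY/n=f_{\mathcal I}^Tf_{\mathcal I}\mathbf 1_m/n+O_P(\delta_n).$$

Under Assumption 1, these relations say that $\|w\|_n=O_P(1)$ and $\zeta_n=O_P(\delta_n)$. They therefore imply both Assumption 3 and the condition $\zeta_n=O_P(\mu_n)$ below. Section V shows that the statement is false if nothing is assumed about the noise.

*Theorem 1:* Let the model (3) satisfy Assumptions 1–3. Then, as $n\to\infty$:

1) $P(\widehat c_j=0\text{ for all }j\in\mathcal I^c)\to1$;

2) $P(\widehat c_j>0\text{ for all }j\in\mathcal I)\to1$, and $R_n=O_P(\mu_n+\zeta_n)$.

In particular, if $\zeta_n=O_P(\mu_n)$, then the full conclusion of [1, Theorem 1] holds:

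$$P\big(\{j:\widehat c_j>0\}=\mathcal I\big)\to1\quad\text{and}\quad R_n^2=O_P(\lambda_n^2/n^2).\tag{5}$$

*Proof:* Given in the Appendix. ■

The proof applies to every minimizer, so no uniqueness argument is needed. Its inequalities are also deterministic. Hence, if the orders in Assumptions 1–3 hold almost surely, then almost surely the selected set equals $\mathcal I$ for all large $n$.

### B. Necessity of the Correlation Condition

The next result is not needed for Theorem 1. It shows that, under Assumptions 1 and 2 and for noise of bounded mean square, Theorem 1 covers every case in which (5) is true.

*Theorem 2:* Let Assumptions 1 and 2 hold, and let $\|w\|_n=O_P(1)$. Then (5) holds if and only if $\zeta_n=O_P(\mu_n)$.

*Proof:* Given in the Appendix. ■

## IV. Variable Selection for the ANARX System

Theorem 1 assumes no independence between samples, so it applies to the regressors (2) as it stands. The following conditions are sufficient for its noise assumption.

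*Assumption 4:*

i) There are a filtration $\{\mathcal F_k\}$ and a constant $\sigma^2$ such that each $x_{kj}$ is $\mathcal F_{k-1}$-measurable, $\varepsilon_k$ is $\mathcal F_k$-measurable, $E(\varepsilon_k\mid\mathcal F_{k-1})=0$, and $E(\varepsilon_k^2\mid\mathcal F_{k-1})\le\sigma^2$.

ii) At least one of the following holds:

- (a) $f_0=0$;
- (b) $\mathbf 1_n^T\widehat f_j=0$ for all $j\in\mathcal I$;
- (c) for each $j\in\mathcal I$, the sequence $\{f_j(x_{kj})\}_k$ is weakly stationary, with mean zero and absolutely summable autocovariances.

For the ANARX system, let $\mathcal F_k$ be generated by the initial values and by the inputs and noises up to time $k$. Condition i) then holds whenever $\varepsilon_k$ has mean zero and variance at most $\sigma^2$ and is independent of $\mathcal F_{k-1}$.

*Theorem 3:* Let the system (1), static or ANARX, satisfy Assumptions 1, 2, and 4. Then $P(\{j:\widehat c_j>0\}=\mathcal I)\to1$ and

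$$R_n^2=O_P(\lambda_n^2/n^2+1/n).$$

*Proof:* Given in the Appendix. ■

Under these assumptions, (5) thus holds as soon as $n^{-1/2}=O(\mu_n)$. This is automatic when $\delta_n$ is no faster than the parametric rate $n^{-1/2}$, for instance at the kernel rate $n^{-2/5}$ considered in [1].

## V. Examples

In both examples $d=1$, $f_0=0$, $\lambda_n=1$, and $\delta_n=n^{-2}$.

*Example 1:* Let $f_1(x)=x$ and $\widehat f_1=f_1$. Let the $x_{k1}$ be uniform on $[-1,1]$ and the $\varepsilon_k$ standard normal, all independent. Assumptions 1–3 hold, so the selection is consistent. However, $\sqrt n\langle f_1,w\rangle_n$ converges in law to $\mathcal N(0,1/3)$, so $\zeta_n$ is not $O_P(1/n)$. By Theorem 2, the rate in (5) fails.

*Example 2:* Let $f_1\equiv0$, let the noise satisfy $\|\varepsilon\|_n>n$, and take $\widehat f_1=\delta_nY/\|Y\|_n$. Assumption 1 is vacuous, Assumption 2 holds, and $\zeta_n=0$. Yet $Q'(0)=\mu_n-\delta_n\|Y\|_n<0$, so the irrelevant variable is always selected. Hence the bound on $\|w\|_n$ cannot simply be omitted either.

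## VI. Conclusion

Under Assumptions 1–3, selection consistency of the nonnegative garrote follows from comparing its criterion at the minimizer with its values at the origin and at the indicator of the true set. The same two comparisons give the error rate of [1] when the noise correlation is $O_P(\lambda_n/n)$, and this condition is necessary for that rate. The initial estimator enters only through its empirical error, which must be bounded separately for the smoother in use.

## Appendix
## Proofs of the Theorems

*Proof of Theorem 1:* By the assumptions and (3), $\Delta_n=o_P(\mu_n)$, while $\|Y\|_n$ and all $\|\widehat f_j\|_n$ are $O_P(1)$.

*Step 1: Comparison with the origin.* Let $r=Y-\sum_j\widehat c_j\widehat f_j$. Since the penalty is nonnegative, $Q(\widehat c)\le Q(0)$ gives $\|r\|_n\le\|Y\|_n$. If $\widehat c_j>0$, then $\partial Q/\partial c_j$ vanishes at $\widehat c$, and so

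$$\mu_n=\langle\widehat f_j,r\rangle_n\le\|\widehat f_j\|_n\|Y\|_n.\tag{6}$$

For $j\in\mathcal I^c$ we have $\|\widehat f_j\|_n\le\Delta_n$. Hence all these $\widehat c_j$ vanish on the event $\{\Delta_n\|Y\|_n<\mu_n\}$, whose probability tends to one. This proves 1).

*Step 2: Comparison with the indicator of $\mathcal I$.* We may assume $m\ge1$. In this step, sums and maxima run over $j\in\mathcal I$. Let $\kappa_n\ge0$ be such that $m\kappa_n^2$ is the least eigenvalue of $f_{\mathcal I}^Tf_{\mathcal I}/n$. By Assumption 1, $1/\kappa_n=O_P(1)$. We may therefore work on the event

$$\{\Delta_n\|Y\|_n<\mu_n,\ \Delta_n<\kappa_n/2\},$$

whose probability tends to one. Put

$$h_j=\widehat c_j-1,\qquad H=\sum|h_j|,\qquad e=Y-\sum\widehat f_j,\qquad b_n=\max|\langle\widehat f_j,e\rangle_n|.$$

Since $H^2\le m\sum h_j^2$, we have $\|\sum h_jf_j\|_n\ge\kappa_nH$. The triangle inequality then gives $\|\sum h_j\widehat f_j\|_n\ge(\kappa_n-\Delta_n)H\ge\kappa_nH/2$.

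Let $c^*$ be the indicator vector of $\mathcal I$. By Step 1, $\widehat c$ vanishes outside $\mathcal I$, so $r=e-\sum h_j\widehat f_j$. Expanding the square,

$$\begin{aligned}
0\ge Q(\widehat c)-Q(c^*)&=\frac12\Big\|\sum h_j\widehat f_j\Big\|_n^2+\sum h_j\big(\mu_n-\langle\widehat f_j,e\rangle_n\big)\\
&\ge\frac{\kappa_n^2}{8}H^2-(\mu_n+b_n)H.
\end{aligned}$$

Thus $H\le8(\mu_n+b_n)/\kappa_n^2$. By the Cauchy–Schwarz inequality,

$$|\langle\widehat f_j,e\rangle_n-\langle f_j,w\rangle_n|\le\Delta_n\|w\|_n+\|\widehat f_j\|_n\|e-w\|_n,\tag{7}$$

and $\|e-w\|_n\le m\Delta_n$ by (3). Therefore $b_n\le\zeta_n+o_P(\mu_n)$, and

$$H=O_P(\mu_n+\zeta_n)=o_P(1).$$

Assertion 2) follows because, for $j\in\mathcal I$,

$$\widehat c_j\ge1-H\qquad\text{and}\qquad\|\widehat f_j^{\rm NG}-f_j\|_n\le H\|\widehat f_j\|_n+\Delta_n.\qquad■$$

*Proof of Theorem 2:* If $\zeta_n=O_P(\mu_n)$, then Assumption 3 holds and Theorem 1 gives (5).

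Conversely, suppose that (5) holds. With probability tending to one, the selected set is $\mathcal I$. On that event $\|r-w\|_n\le mR_n$, and $\langle\widehat f_j,r\rangle_n=\mu_n$ for $j\in\mathcal I$ by (6). Inequality (7) remains valid with $r$ in place of $e$, and it yields

$$\zeta_n\le\mu_n+\Delta_n\|w\|_n+mR_n\max_{j\in\mathcal I}\|\widehat f_j\|_n=O_P(\mu_n).\qquad■$$

*Proof of Theorem 3:* Since $E\|\varepsilon\|_n^2\le\sigma^2$, we have $\|w\|_n=O_P(1)$. By Theorem 1, it suffices to show that $\zeta_n=O_P(n^{-1/2}+\delta_n)$.

Fix $j\in\mathcal I$ and $L>0$. Put $g_k=f_j(x_{kj})$ if $\sum_{i\le k}f_j(x_{ij})^2\le Ln$, and $g_k=0$ otherwise. Then $g_k$ is $\mathcal F_{k-1}$-measurable and $\sum_{k\le n}g_k^2\le Ln$. Orthogonality of martingale differences gives

$$E\Big(\sum_{k\le n}g_k\varepsilon_k\Big)^2\le\sigma^2Ln.$$

This sum equals $f_j^T\varepsilon$ whenever $\|f_j\|_n^2\le L$. By Chebyshev's inequality,

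$$P\big(|f_j^T\varepsilon|>L\sqrt n\big)\le P\big(\|f_j\|_n^2>L\big)+\sigma^2/L.$$

Assumption 1 now gives $\langle f_j,\varepsilon\rangle_n=O_P(n^{-1/2})$.

The remaining part of $\langle f_j,w\rangle_n$ is $f_0\langle f_j,\mathbf 1_n\rangle_n$. In case (a) it is zero. In case (b) it equals $f_0\langle f_j-\widehat f_j,\mathbf 1_n\rangle_n$, whose modulus is at most $|f_0|\Delta_n=O_P(\delta_n)$. In case (c) it has mean zero and variance $O(1/n)$, so it is $O_P(n^{-1/2})$. ■

## References

[1] B. Mu, W. X. Zheng, and E.-W. Bai, "Variable selection and identification of high-dimensional nonparametric additive nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2254–2269, 2017.

[2] L. Breiman, "Better subset regression using the nonnegative garrote," *Technometrics*, vol. 37, no. 4, pp. 373–384, 1995.

[3] H. Zou, "The adaptive lasso and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 101, no. 476, pp. 1418–1429, 2006.

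[4] M. Yuan and Y. Lin, "On the non-negative garrotte estimator," *J. Roy. Statist. Soc. Ser. B*, vol. 69, no. 2, pp. 143–161, 2007.

[5] M. Yuan, "Nonnegative garrote component selection in functional ANOVA models," in *Proc. 11th Int. Conf. Artificial Intelligence and Statistics*, PMLR vol. 2, pp. 660–666, 2007.

[6] A. Antoniadis, I. Gijbels, and A. Verhasselt, "Variable selection in additive models using P-splines," *Technometrics*, vol. 54, no. 4, pp. 425–438, 2012.

[7] J. Zhang, X. J. Jeng, and H. Liu, "Some two-step procedures for variable selection in high-dimensional linear regression," arXiv:0810.1644, 2008.

[8] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, pp. 2183–2202, 2009.

[9] K. Matsui, W. Kumagai, K. Kanamori, M. Nishikimi, and T. Kanamori, "Variable selection for nonparametric learning with power series kernels," arXiv:1806.00569, 2018.

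[10] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination for the LASSO and sparse supervised learning problems," arXiv:1009.4219, 2010.

[11] X. Zhang, X. Liu, L. Wu, and H. Chen, "Meta additive model: Interpretable sparse learning with auto weighting," arXiv:2604.20111, 2026.

[12] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data: Methods, Theory and Applications*. Berlin, Germany: Springer, 2011.
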